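# Nearest Neighbor Imputation with Many Imputation Classes: Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao and Wang (2008) justified confidence intervals for means and quantiles under nearest neighbor imputation (NNI) when the number $K$ of imputation classes is fixed. We determine how fast $K$ may grow with the sample size $n$. We take equally weighted classes of equal size $m=n/K$, a scalar covariate, and a bounded outcome with a Lipschitz conditional density, with uniform positive lower and upper bounds on the densities and response probabilities. The intervals remain valid if $K=o(n^{1/2})$. If the response probabilities and covariate densities are also Lipschitz, $K=o(n^{3/4})$ suffices. In both models, no estimator of any kind is uniformly asymptotically normal at the root-$n$ rate for a larger order of $K$. In the first model, when $K^2/n\to\infty$ and $m\to\infty$, the minimax absolute error for the mean or a quantile is
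$$m^{-1}\exp\Big[-(1+o(1))\min\Big\{\tau m,\ 2\sqrt{\tau\log(K^2/n)}\Big\}\Big],$$
where $\tau$ is an explicit constant. The maximal error of the NNI mean is then of order $m^{-1}$, so the exponential factor measures all that another method can gain.

*Key words and phrases:* Chebyshev polynomial, hot deck, imputation class, minimax lower bound, quantiles, Woodruff interval.

## 1. Introduction

Survey nonrespondents are often imputed in two steps. The sample is divided into imputation classes, and each nonrespondent receives the $y$-value of the respondent in its class whose covariate $x$ is closest. Finer classes make ignorable nonresponse more plausible, but they leave fewer donors in each class.

Chen and Shao (2000, 2001) studied consistency and variance estimation for this method. Shao and Wang (2008) proved asymptotic normality and the validity of confidence intervals for means and quantiles. Their Assumption A fixes the number $K$ of classes. They recommend that every class be large, without quantifying this. The issue is that the sampling errors of different classes average out, while their biases need not.

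We answer three questions. First, their intervals remain valid when $K=o(K_*)$, where $K_*=n^{1-1/(2+2r)}$ and $r\in[0,1]$ is the Hölder exponent of the response probabilities and covariate densities (Theorem 1). Second, no other method can raise this threshold (Theorem 2). Third, above the threshold we find the minimax rate, including the leading constant in its subpolynomial factor, when the covariate densities are only continuous and bounded above and below (Theorem 3). All three results concern equal class sizes, equal weights and the uniform conditions of Section 2.

For a single population, the bias of matching was studied by Abadie and Imbens (2006). Viel, Truquet and Yamane (2025) obtained second-order bounds for twice differentiable regression functions. Armstrong and Kolesár (2021) showed that, for Lipschitz regression in more than two dimensions, one-neighbor matching is asymptotically minimax among linear estimators, conditionally on the design. Robins et al. (2009) proved minimax lower bounds for a mean with data missing at random. Theorem 2 adapts their construction with paired perturbations.

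The closest work with a growing number of classes is Zeng et al. (2024), where the covariate is purely discrete. They bound the mean squared error of standard estimators by a multiple of $K^2/n^2+1/n$, and their lower bound has $K^2/(n\log n)^2$ as its first term. That difficulty comes from nearly empty classes. With equal class sizes and no continuous covariate, sizes of order $\log n$ suffice for root-$n$ estimation. Our results show that one continuous covariate raises the required size to $n^{1/2}$, or to $n^{1/4}$ in the Lipschitz case.

Theorem 3 uses the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)). Its estimator is a higher-order $U$-statistic, in the spirit of Robins et al. (2017). Trading cell width against polynomial degree is also natural for one population with a rough multivariate design. We claim no priority for that device, or for the form $\exp(-c\sqrt{\log n})$ that it produces.

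Section 2 gives the assumptions. Sections 3–5 prove the three theorems, and Section 6 discusses their scope.

## 2. Notation and Assumptions

Let $a$ be the response indicator. We observe $(x,a,ay)$ for each sampled unit. Fix constants $0<b<1\le B$, $L\ge\max(2,B/b)$ and $r\in[0,1]$.

**Assumption A.** There are $K$ imputation classes of equal population size, each with $m$ equally weighted sampled units, and $n=Km$. Sampling is independent of the superpopulation. The triples $(x,y,a)$ are independent, with law $P_k$ in class $k$. The laws $P_1,\dots,P_K$ may be unrelated and may change with $n$.

**Assumption B.** Every $P_k$ belongs to the set $\mathcal P_r$ of laws with the following properties.

(i) $x\in[0,1]$ has a continuous density $f$, and $P(a=1\mid x,y)=p(x)$ is continuous. Also $p\ge b$, and $g=pf$ satisfies $b\le g\le B$.

(ii) $y\in[0,1]$ has a conditional density given $x$ that takes values in $[1/L,L]$ and is $L$-Lipschitz in each argument.

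(iii) $|p(x)-p(x')|\le L|x-x'|^r$.

Let $\mathcal P_r^+$ be the subset on which also $|f(x)-f(x')|\le L|x-x'|^r$. For $r=0$ both Hölder conditions are void, so $\mathcal P_0^+=\mathcal P_0$. This case corresponds to Assumption B of Shao and Wang (2008), where $p$ and $f$ are only continuous.

Let $F$ be the average of the $K$ distribution functions of $y$. The parameter $\theta$ is either the mean $\mu$ of $F$ or its $q$th quantile, for a fixed $q\in(0,1)$. Put
$$\kappa=1+r,\qquad K_*=n^{1-1/(2\kappa)},\qquad \Lambda=\log\frac{n}{m^{2\kappa}}=2\kappa\log\frac K{K_*}.$$
Limits are as $n\to\infty$. Positive constants $c,C$ may depend on $b,B,L,r,q$ and may change from line to line.

We call $\hat\theta$ *uniformly normal* over a model if $\sqrt n(\hat\theta-\theta)/\sigma_n\to_d N(0,1)$ along every sequence of superpopulations in the model. The numbers $\sigma_n$ may depend on the superpopulation, but must be uniformly bounded away from $0$ and $\infty$.

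Let $\mathcal R_k$ be the set of respondents in class $k$, and let $d_j$ be the number of nonrespondents imputed from unit $j$. Under Assumption A, the NNI mean and the variance estimator (18) of Shao and Wang (2008) are
$$\hat\mu=\frac1K\sum_k\hat\mu_k,\qquad \hat\mu_k=\frac1m\sum_{j\in\mathcal R_k}(1+d_j)y_j,$$
$$v_n=\frac1{K^2}\sum_kv_k,\qquad v_k=\frac{\sum_j(\tilde y_j-\hat\mu_k)^2}{m(m-1)}.$$
For a nonrespondent, $\tilde y_j$ is the imputed value. For a respondent, $\tilde y_j=y_j+c_j\{y_j-(y_{j_1}+y_{j_2})/2\}$, where $j_1,j_2$ are the two other respondents nearest to $j$ and $c_j=\{(6d_j^2+6d_j+4)^{1/2}-2\}/3$. Note that
$$0\le c_j\le d_j,\qquad (1+c_j)^2+c_j^2/2=1+d_j+d_j^2. \tag{1}$$

Replacing $y$ by $I(y\le t)$ in $\hat\mu$ and $v_n$ gives $\hat F(t)$ and $\hat V(t)$. The NNI quantile is $\hat\theta=\hat F^{-1}(q)$. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and $s_n=\hat V(\hat\theta)^{1/2}$, the two confidence intervals are
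$$\hat\mu\pm z_\alpha\sqrt{v_n},\qquad \big[\hat F^{-1}(q-z_\alpha s_n),\ \hat F^{-1}(q+z_\alpha s_n)\big]. \tag{2}$$

In a class with fewer than three respondents, we impute $1/2$ and use the completed values as $\tilde y_j$. This event changes the moments below by amounts exponentially small in $m$, which we omit.

## 3. Confidence Intervals below the Threshold

We begin with one class. Let $Y$ be $y$ or $I(y\le t)$, and write $\mu(x)=E(Y\mid x)$, $\sigma^2(x)=\mathrm{Var}(Y\mid x)$ and $\bar\mu=EY$. Both functions are Lipschitz, uniformly in $t$. Compute $\hat\mu_k$ and $v_k$ from $Y$, and put
$$Z_k=\sqrt m(\hat\mu_k-\bar\mu),\qquad V_k=\mathrm{Var}\,\mu(x)+\frac1mE\sum_{j\in\mathcal R_k}(1+d_j)^2\sigma^2(x_j).$$

**Lemma 1.** *As $m\to\infty$, uniformly over $P_k\in\mathcal P_r^+$ and $t$:*

(i) $|E\hat\mu_k-\bar\mu|\le Cm^{-\kappa}$;

(ii) $EZ_k^4\le C$ *and* $\mathrm{Var}\,Z_k=V_k+o(1)$;

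(iii) $E(mv_k)^2\le C$ *and* $E(mv_k)=V_k+o(1)$.

**Proof.** (i) Let $f_0=f-g$, $s=|x-x'|$, and let $G(x,s)$ be the integral of $g$ over $[x-s,x+s]\cap[0,1]$. The donor of a nonrespondent at $x$ has density $(m-1)g(x')\{1-G(x,s)\}^{m-2}$ at $x'$. Put $w(x,x')=f_0(x)g(x')\{1-G(x,s)\}^{m-2}$. Exchanging $x$ and $x'$ shows that the bias is
$$\frac{m-1}2\iint\{\mu(x')-\mu(x)\}\{w(x,x')-w(x',x)\}\,dx\,dx'.$$

Both $G(x,s)$ and $G(x',s)$ are at least $bs$. If $x$ and $x'$ are at distance at least $s$ from the endpoints, these two integrals differ by at most $Cs^{1+r}$, and hence
$$|w(x,x')-w(x',x)|\le C(s^r+ms^{1+r})e^{-b(m-3)s}.$$
For each $s$, the remaining $x$ form a set of measure at most $Cs$, on which the difference is at most $Ce^{-b(m-3)s}$. The absolute bias is therefore at most
$$Cm\int_0^\infty s\,(s^r+ms^{1+r}+s)\,e^{-b(m-3)s}\,ds\le Cm^{-1-r}.$$

(ii) Given the covariates, $d_j$ is at most the total length of the two runs of nonrespondents adjacent to $j$. Since $p\ge b$, all moments of $d_j$ are bounded. Let $H$ be the largest distance from a point of $[0,1]$ to its third nearest respondent. Since $g\ge b$, a union bound over intervals of length $C\log m/m$ gives $EH^4\le C(\log m/m)^4$. Now write
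$$Z_k=\frac1{\sqrt m}\sum_j\{\mu(x_j)-\bar\mu\}+\frac1{\sqrt m}\sum_{j\in\mathcal R_k}(1+d_j)\{Y_j-\mu(x_j)\}+O(\sqrt m\,H).$$
Given all $(x_j,a_j)$, the second sum has independent centered terms. Thus the two sums are uncorrelated, their variances add to $V_k$, and their fourth moments are bounded. The remainder tends to zero in $L^4$.

(iii) By (1), $|\tilde Y_j|\le1+d_j$, which gives the moment bound. Also $m^{-1}\sum_j|\tilde Y_j|\le2$, so replacing $\hat\mu_k$ by $\bar\mu$ changes $mv_k$ by $O(|\hat\mu_k-\bar\mu|)$.

Given all $(x_j,a_j)$, the mean of $\tilde Y_j$ is $\mu(x_j)+O\{(1+d_j)H\}$. By (1), its variance for a respondent is $(1+d_j+d_j^2)\sigma^2(x_j)+O\{(1+d_j)^2H\}$. The recipients of $j$ contribute a further $d_j\sigma^2(x_j)$. Summing and taking expectations gives $V_k+o(1)$. ∎

**Theorem 1.** *Assume A, with every $P_k\in\mathcal P_r^+$. If $K\to\infty$ and $K=o(K_*)$, then the NNI mean and quantile are uniformly normal, and the coverage probabilities of both intervals in (2) tend to $1-\alpha$ uniformly.*

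**Proof.** The hypothesis gives $\sqrt n\,m^{-\kappa}\to0$, so $m\to\infty$. Take $Y=y$ and $\sigma_n^2=K^{-1}\sum_kV_k$. This lies in $[c,C]$ because $\sigma^2(x)\ge c$. The classes are independent, so Lemma 1 and the Liapunov and Chebyshev theorems give
$$\sqrt n(\hat\mu-E\hat\mu)/\sigma_n\to_dN(0,1),\qquad nv_n-\sigma_n^2\to_p0. \tag{3}$$
By Lemma 1(i), $\sqrt n(E\hat\mu-\mu)\to0$. This proves the claims for the mean.

For the quantile, let $\sigma_n^2(t)$ be the same average for $Y=I(y\le t)$. It is Lipschitz in $t$ and bounded away from zero near $\theta$. Apply the preceding argument at $t_n=\theta+u/\sqrt n$. Since $F'$ is Lipschitz,
$$P\{\sqrt n(\hat\theta-\theta)\le u\}=P\{\hat F(t_n)\ge q\}=\Phi\{uF'(\theta)/\sigma_n(\theta)\}+o(1).$$
Thus $\hat\theta$ is uniformly normal.

Each $\tilde Y_j$ involves at most three $y$-values. Given all $(x_j,a_j)$, each of these lies in $[\theta-\epsilon,\theta+\epsilon]$ with probability at most $2L\epsilon$. The same bound holds for the expected NNI mass of that interval in each class. Together with $|\tilde Y_j|\le1+d_j$, this gives
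$$E\sup_{|t-\theta|\le\epsilon}n|\hat V(t)-\hat V(\theta)|\le C\epsilon+o(1).$$
Hence $ns_n^2-\sigma_n^2(\theta)\to_p0$. Apart from an event of vanishing probability, the second interval in (2) covers $\theta$ exactly when $-z_\alpha s_n\le\hat F(\theta)-q<z_\alpha s_n$. The result follows. ∎

## 4. Lower Bounds

Define
$$\rho=\frac{\sqrt B-\sqrt b}{\sqrt B+\sqrt b},\qquad \tau=\log(1/\rho).$$
Write $z\in[b,B]$ as $z=\{B+b-(B-b)\cos\omega\}/2$, with $\omega\in[0,\pi]$. The Poisson kernel identity gives the Chebyshev expansion
$$\frac1z=\frac1{\sqrt{bB}}\Big(1+2\sum_{l\ge1}\rho^l\cos l\omega\Big), \tag{4}$$
in which $\cos l\omega$ is a polynomial of degree $l$ in $z$.

In the examples below, $F$ has density $1+\bar\nu(2y-1)$ with $|\bar\nu|\le1/2$. Its mean is $1/2+\bar\nu/6$, and its $q$th quantile solves $\bar\nu=(\theta-q)/\{\theta(1-\theta)\}$. In either case $\theta=\Psi(\bar\nu)$ with $\Psi'\ge c$, so one construction serves both parameters. We write $\|\cdot\|$ for total variation distance.

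**Lemma 2.** *Let $J\ge1$ and $D\ge0$ be integers, $h=1/J$ and $\lambda=mh$. There are two priors on superpopulations satisfying A and B, with $F$ of the above form, and with the following properties.*

(i) *Under the two priors, $E\bar\nu=\pm c_1h^\kappa\rho^D$ and $\mathrm{Var}\,\bar\nu\le Ch^{2\kappa}/(KJ)$, where $c_1>0$ is a constant.*

(ii) *The resulting laws $Q_\pm$ of the data coincide if $D\ge m-1$. If $\lambda\le1$, then*
$$\|Q_+-Q_-\|^2\le Cnh^{2\kappa}\lambda^{D+1}.$$

*For $D=0$ there is a second pair of priors, with every $P_k\in\mathcal P_r^+$, for which (ii) holds and $\bar\nu=\pm c_2h^\kappa$ almost surely, where $c_2>0$ is a constant.*

**Proof.** Put $g_0=(1+b)/2$. Choose a continuous $\varphi$ on $[0,1]$ with
$$\varphi(0)=\varphi(1)=0,\qquad \int\varphi=0,\qquad -(g_0-b)/B\le\varphi\le1,$$
and with $\varphi=1$ on some short interval. Choose a nonzero smooth $\beta$ supported inside that interval, with $|\beta|\le1$ and $\int\beta=0$. Let $\gamma=c_0h^r$ and $\delta=c_0h$.

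In each class, divide $[0,1]$ into $J$ equal cells, and rescale $\varphi$ and $\beta$ to each cell. Give a cell the parameters $z\in[b,B]$ and $\xi,\zeta\in\{-1,1\}$. On it, set
$$g=g_0+(z-g_0)\varphi,\qquad f=g/g_0+\gamma\xi\beta,\qquad \nu=\delta\zeta\beta/z.$$
Let $p=g/f$, and let $y$ have conditional density $1+\nu(x)(2y-1)$.

Then $b\le g\le B$, and every cell has probability $h$. Since $g=z$ on the support of $\beta$, we have $1/p=1/g_0+\gamma\xi\beta/z$. Thus Assumption B holds if the constant $c_0$ is small enough. Since $\int\beta=0$,
$$\bar\nu=\frac{\gamma\delta\int_0^1\beta^2}{KJ}\sum_{\text{cells}}\frac{\xi\zeta}z. \tag{5}$$

Under the prior with sign $\pm$, the cells are independent. In each, $\omega$ is uniform on $[0,\pi]$ and determines $z$ as in (4). Given $\omega$, the pair $(\xi,\zeta)$ has probability $(1\pm\xi\zeta\cos D\omega)/4$. By (4), $E(\xi\zeta/z)=\pm\rho^D/\sqrt{bB}$. This and (5) prove (i).

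The cell memberships of the sampled units do not depend on the parameters, and we condition on them. As a reference law for one observation in a cell, take $x$ uniform on the cell, $a$ Bernoulli$(g_0)$ and $y$ uniform, all independent. Relative to this law, the observed data of the unit have density
$$\ell=\frac g{g_0}+\xi\,\frac{\gamma\beta(1-a)}{1-g_0}+\zeta\,\frac{\delta\beta\,a(2y-1)}{g_0}. \tag{6}$$
For small $c_0$ we have $b/2\le\ell\le C$. The first term of (6) is affine in $z$, and the other two do not involve $z$.

Suppose the cell contains $l$ units, and let $M_\pm$ be their mixture densities. Then
$$M_+-M_-=2E_0\Big\{\xi\zeta\cos(D\omega)\prod_{i=1}^l\ell_i\Big\},$$
where under $E_0$ the variables $\omega,\xi,\zeta$ are independent and uniform. Expand the product using (6). A term survives only if it contains an odd power of $\xi$ and an odd power of $\zeta$. Such a term is at most $C^l\gamma\delta$ in absolute value. It is also a polynomial in $z$ of degree at most $l-2$, and so is orthogonal to $\cos D\omega$ if $l-2<D$.

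There are $3^l$ terms, and $M_\pm\ge(b/2)^l$. Hence the squared Hellinger distance for the cell is at most $C^l\gamma^2\delta^2I(l\ge D+2)$. Since $l\le m$, it is zero when $D\ge m-1$.

The count $l$ is binomial$(m,h)$. For $\lambda\le1$,
$$E\{C^lI(l\ge D+2)\}\le\sum_{i\ge D+2}\frac{(C\lambda)^i}{i!}\le e^C\lambda^{D+2}.$$
Squared Hellinger distance is subadditive over independent factors, and it bounds squared total variation up to a constant. Summing over the $KJ=n/\lambda$ cells proves (ii).

For the second pair, take $z\equiv g_0$, and let $(\xi,\zeta)$ be uniform subject to $\xi\zeta=\pm1$. Then $f=1+\gamma\xi\beta$ satisfies the Hölder condition, (5) is nonrandom, and the proof of (ii) applies with $D=0$. ∎

**Theorem 2.** *Assume A and consider the model in which every $P_k\in\mathcal P_r^+$. Let $\theta$ be the mean or a quantile.*

(i) *If $K\ne o(K_*)$, no estimator of $\theta$ is uniformly normal.*

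(ii) *If $K/K_*\to\infty$, no estimator has error $O_p(n^{-1/2})$ uniformly. For $\alpha<1/2$, no interval with uniform asymptotic coverage at least $1-\alpha$ has length $O_p(n^{-1/2})$ uniformly.*

**Proof.** We use the second pair of priors in Lemma 2.

(i) Pass to a subsequence on which $\sqrt n\,m^{-\kappa}\ge c_3>0$. Fix a small $\epsilon>0$ and take $J=\lceil(\sqrt n/\epsilon)^{1/\kappa}\rceil$. Then $\epsilon/4\le\sqrt n\,h^\kappa\le\epsilon$ and $\lambda\le(\epsilon/c_3)^{1/\kappa}$. Therefore
$$\|Q_+-Q_-\|\le C'\epsilon^{1+1/(2\kappa)},$$
with $C'$ independent of $\epsilon$.

Under $Q_+$, the parameter exceeds $\Psi(0)$ by at least $c\epsilon/\sqrt n$. Under $Q_-$, it falls below $\Psi(0)$ by at least the same amount. A uniformly normal estimator would satisfy
$$Q_+\{\hat\theta>\Psi(0)\}-Q_-\{\hat\theta>\Psi(0)\}\ge c'\epsilon-o(1),$$
with $c'>0$ independent of $\epsilon$. The two displays are incompatible for small $\epsilon$.

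(ii) Take $J=\lceil m\exp\{\Lambda/(2\kappa+1/2)\}\rceil$. Then $\lambda\to0$, and $nh^{2\kappa}=e^\Lambda\lambda^{2\kappa}$ is of exact order $\lambda^{-1/2}$. Thus $\|Q_+-Q_-\|\to0$, while $\sqrt n$ times the distance between the two parameter values tends to infinity. Any estimator falls on the wrong side of $\Psi(0)$ with probability at least $1/2-o(1)$ under one of $Q_\pm$. Any interval as in the statement contains both parameter values with $Q_+$-probability at least $1-2\alpha-o(1)$. ∎

**Corollary 1.** *As $m\to\infty$, the maximal absolute bias of the NNI mean over $\mathcal P_r^+$ is of exact order $m^{-\kappa}$. If also $K\ge cK_*$, its maximal mean absolute error is of exact order $m^{-\kappa}$, and the minimal coverage of the first interval in (2) has limit superior less than $1-\alpha$.*

**Proof.** The maximal bias does not depend on $K$, since the same law can be used in every class. Lemma 1 bounds it by $Cm^{-\kappa}$. Suppose it were $o(m^{-\kappa})$ along a sequence of values of $m$. With $K=\lceil m^{2\kappa-1}\rceil$, the proof of Theorem 1 would show that $\hat\mu$ is uniformly normal, contrary to Theorem 2(i). The other claims follow from Lemma 1(ii) and from (3), which needs only $K,m\to\infty$. ∎

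## 5. The Minimax Rate above the Threshold

Define
$$R(n,K)=\inf_{\hat\theta}\ \sup_{P_1,\dots,P_K\in\mathcal P_r}E|\hat\theta-\theta|,\qquad \Sigma=2\sqrt{\kappa\tau\Lambda}.$$

The following heuristic explains $\Sigma$. On cells of width $e^{-u}/m$, about $\Lambda/u$ moments of $g$ can be estimated by pooling all cells and classes. By (4), the unresolved part of $\theta$ at this scale is about $m^{-\kappa}\exp(-\kappa u-\tau\Lambda/u)$. Its maximum over $u$ is $m^{-\kappa}e^{-\Sigma}$. There is a second obstruction, since a class of size $m$ reveals at most $m$ moments however many classes there are.

**Theorem 3.** *Assume A and B, and let $\theta$ be the mean or a quantile. Suppose that $K/K_*\to\infty$, and put $\Gamma=\min(\tau m,\Sigma)$.*

(i) *For all large $n$, $R(n,K)\ge c\,m^{-\kappa}e^{-\Gamma}$. In particular, no estimator is uniformly consistent if $m$ stays bounded.*

(ii) *If $m\to\infty$, then $R(n,K)=m^{-\kappa}\exp\{-(1+o(1))\Gamma\}$.*

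**Proof of (i).** Use the first pair of priors in Lemma 2, and put $\Delta=c_1h^\kappa\rho^D$.

If $\tau m\le\Sigma$, take $J=1$ and $D=m-1$. Then $Q_+=Q_-$ and $\Delta\ge ce^{-\tau m}$.

Otherwise take $u=\sqrt{\tau\Lambda/\kappa}$, $J=\lceil me^u\rceil$ and $D=\lceil\Lambda/u\rceil$. Then $\lambda\le e^{-u}$, and
$$\|Q_+-Q_-\|^2\le Ce^\Lambda\lambda^{D+1}\le Ce^{-u}\to0,\qquad \Delta\ge cm^{-\kappa}e^{-\kappa u-\tau\Lambda/u}=cm^{-\kappa}e^{-\Sigma}.$$

In both cases $D=O(\sqrt{\log n})$ and $KJ\ge cn/\sqrt{\log n}$, so $\rho^{2D}KJ\to\infty$. By Lemma 2(i) and Chebyshev's inequality, $\pm\bar\nu\ge\Delta/2$ with probability tending to one under the respective priors. Any estimator is on the wrong side of $\Psi(0)$ with probability at least $1/2-o(1)$ under one of them. Hence $R(n,K)\ge c\Delta$.

**Proof of (ii).** Only the upper bound remains. Fix $\epsilon\in(0,1)$ and put $S=(1-\epsilon)\Sigma$. We construct an estimator of the overall mean of $Y$, where $Y$ is $y$ or $I(y\le t)$. All bounds are uniform in $t$.

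*Step 1: A telescoping series.* Work in one class. For an interval $I$ of length $h$, let $f_I$, $g_I$ and $e_I$ be $h^{-1}$ times the expectations of $1$, $a$ and $aY$ on the event $x\in I$. Put $h_j=2^{-j}$ and
$$\mu^{(j)}=\sum_Ih_j\,f_Ie_I/g_I,$$
where the sum is over the dyadic intervals of length $h_j$. Here $e_I/g_I$ is an average of $\mu(x)$ over $I$, so $\mu^{(j)}\to\bar\mu$. Likewise $f_I/g_I$ is an average of $1/p$ over $I$.

Use subscripts 1 and 2 for the two halves of $I$, so that $g_I=(g_1+g_2)/2$. Direct calculation gives
$$\mu^{(j+1)}-\mu^{(j)}=\sum_I\frac{h_j}4\,\frac{A_I}{g_1g_2g_I},\qquad A_I=(f_1g_2-f_2g_1)(e_1g_2-e_2g_1). \tag{7}$$
Assumption B bounds the first factor of $A_I$ by $Ch_j^r$ and the second by $Ch_j$. Thus
$$|A_I|\le Ch_j^\kappa,\qquad |\mu^{(j)}-\bar\mu|\le Ch_j^\kappa. \tag{8}$$

*Step 2: Polynomial approximation.* Multiply the series (4) for $1/g_1$, $1/g_2$ and $1/g_I$. Keep the terms whose three indices sum to at most $D$. The result $\eta_D(g_1,g_2)$ is a polynomial of degree at most $D$, and on $[b,B]^2$,
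$$|\eta_D-1/(g_1g_2g_I)|\le C(D+1)^2\rho^D. \tag{9}$$
On a fixed complex neighborhood of $[b,B]$, the $l$th Chebyshev polynomial in (4) is bounded by $\rho^{-l/2}$. Hence, on a fixed complex neighborhood of $[b,B]^2$, the $\eta_D$ are uniformly bounded and the error in (9) is at most $C\rho^{D/3}$.

Regard $A_I\eta_D$ as a polynomial in $v_I=(f_1,f_2,g_1,g_2,e_1,e_2)$. Cauchy's estimates give two bounds at the true $v_I$.

(a) Its partial derivatives of order $l\ge1$ are at most $C^ll!$ in absolute value.

(b) Its gradient differs from that of $A_I/(g_1g_2g_I)$ by at most $C\rho^{D/3}$.

*Step 3: The estimator and its bias.* Put $\lambda_j=mh_j$, $u_j=-\log\lambda_j$ and $u_j^-=\max(-u_j,0)$. Let $j_*$ be the first $j$ with $\kappa u_j\ge S$. For $j<j_*$, let
$$D_j=\min\big\{m-4,\ \lceil(S-\kappa u_j+u_j^-)/\tau\rceil\big\}.$$
Write $\mu^{(j_*)}$ as $\mu^{(0)}$ plus the increments (7). At level $j$, replace $1/(g_1g_2g_I)$ by $\eta_{D_j}$. In $\mu^{(0)}=e_{[0,1]}/g_{[0,1]}$, replace the reciprocal by the partial sum of (4) of degree $D_0$. This last term satisfies all the bounds for level 0, and we include it there.

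The result is a polynomial of degree at most $m$ in expectations of observed variables. Estimate every monomial without bias by averaging products over distinct units of the class. Then average over the $K$ classes.

If $D_j<m-4$, then $h_j^\kappa\rho^{D_j}\le m^{-\kappa}e^{-S-u_j^-}$. Also $D_j\le C(S+u_j^-)$, and only $O(S)$ levels $j<j_*$ have $u_j\ge0$. By (8) and (9), the absolute bias is at most
$$CS^3m^{-\kappa}e^{-S}+Cm^2e^{-\tau m}. \tag{10}$$
The second term accounts for the levels with $D_j=m-4$.

*Step 4: The variance.* Write $v_I=EW_I(O)$, where $O$ is one observation. The vector $W_I(O)$ vanishes unless $x\in I$, and its $\ell^1$ norm is at most $6/h_j$. Taylor expansion at $v_I$ gives the Hoeffding (1948) decomposition of the estimator. At level $j$, its component of order $l$ is $1/l!$ times the $U$-statistic whose kernel is
$$\psi_{j,l}(O_1,\dots,O_l)=\sum_I\frac{h_j}4(A_I\eta_{D_j})^{(l)}(v_I)\big[W_I(O_1),\dots,W_I(O_l)\big],$$
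centered in each argument. Centering is an orthogonal projection. The variance of this component in one class is therefore at most $E\psi_{j,l}^2/\{l!\,(m)_l\}$, where $(m)_l=m!/(m-l)!\ge(m/e)^l$.

The kernel vanishes unless all $l$ observations lie in one interval $I$. Since $f\le B/b$, bound (a) gives $E\psi_{j,l}^2\le C^l(l!)^2h_j^{1-l}$. After averaging over classes, the components of order at least two at level $j$ have variance at most
$$\frac1n\sum_{l=2}^{D_j+4}C^l\,l!\,\lambda_j^{1-l}. \tag{11}$$

If $\lambda_j\ge2C(D_j+4)$, the sum is dominated by a geometric series, and (11) is $O\{1/(n\lambda_j)\}$. The standard deviations from these levels add up to $O(n^{-1/2})$.

At the other levels, $\lambda_j=O(S)$ and $D_j=O(S)$, and there are $O(S)$ such levels. Moreover, for $u_j\ge0$,
$$u_j(D_j+4)\le\frac{u_j(S-\kappa u_j)}\tau+O(S)\le\frac{S^2}{4\kappa\tau}+O(S)=(1-\epsilon)^2\Lambda+O(S).$$
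Since $S\log S=o(\Lambda)$, each of these levels makes (11) at most $n^{-1}\exp\{(1-\epsilon)^2\Lambda+o(\Lambda)\}$.

We treat the components of order one together. With the exact rational functions in place of the polynomials, their kernels would telescope to the derivative of $\mu^{(j_*)}$. For $x$ in an interval $I$ at level $j_*$, this derivative is
$$\frac{e_I}{g_I}+a\,\frac{f_I}{g_I}\Big(Y-\frac{e_I}{g_I}\Big),$$
which is bounded. By (b), the actual kernel differs from it by at most $C\sum_{j<j_*}\rho^{D_j/3}$. In this sum, the levels with $u_j\ge0$ contribute $O(S)$. The others contribute at most $C\sum_{u_j<0}e^{u_j/3}+C\rho^{m/3}\log m=O(1)$. The first-order variance is therefore $O(S^2/n)$.

Since $n^{-1/2}=m^{-\kappa}e^{-\Lambda/2}$, the total standard deviation is at most
$$m^{-\kappa}\exp\big[-\{1-(1-\epsilon)^2\}\Lambda/2+o(\Lambda)\big]=o(m^{-\kappa}e^{-S}).$$
Combining this with (10), and using $m\to\infty$ and $\Sigma\to\infty$, the root mean squared error is eventually at most
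$$\varepsilon_n=m^{-\kappa}\exp\{-(1-2\epsilon)\Gamma\}.$$
As $\epsilon$ is arbitrary, this proves (ii) for the mean.

*Step 5: Quantiles.* Let $\check F(t)$ be the estimator for $Y=I(y\le t)$, and put $\check\theta=\int_0^1I\{\check F(t)<q\}\,dt$. If $I\{\check F(t)<q\}\ne I(t<\theta)$, then $|\check F(t)-F(t)|\ge|F(t)-q|\ge|t-\theta|/L$. By Markov's inequality,
$$E|\check\theta-\theta|\le\int_0^1\min\Big\{1,\frac{L^2\varepsilon_n^2}{(t-\theta)^2}\Big\}\,dt\le4L\varepsilon_n.$$
This completes the proof. ∎

## 6. Discussion

The case $r=0$ has the smoothness in $x$ assumed by Shao and Wang (2008), and all three theorems then concern the same model. When $m/\sqrt n\to\infty$ and $K\to\infty$, the intervals (2) need no change. When $m/\sqrt n$ stays bounded, no estimator is uniformly normal.

For smaller classes, Corollary 1 and Theorem 3 compare NNI with the best possible estimator. If $m$ is of order $n^{1/4}$, for example, the maximal error of the NNI mean is of order $n^{-1/4}$, while the minimax error is
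$$n^{-1/4}\exp\{-(1+o(1))\sqrt{2\tau\log n}\}.$$
NNI thus has the best power of $n$, but not the best rate. The form of the minimax rate changes near $m=2\sqrt{\tau^{-1}\log n}$. If $m\to\infty$ below that point, the rate is $\exp\{-(1+o(1))\tau m\}$ and is governed by the class size alone.

The estimator of Section 5 serves to show that the lower bound is sharp. It requires $b$, $B$ and $r$ to be known, and it does not produce an imputed data file.

Two cases remain open. For $r>0$, Theorems 1 and 2 give the exact threshold over $\mathcal P_r^+$, but Theorem 3 concerns the larger model $\mathcal P_r$. Smooth covariate densities may permit a faster rate above the threshold. We have also not treated unequal weights or very unequal class sizes, where a collection of small classes may dominate the bias.
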